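\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{A Short Proof of the Strong Converse for Testing Against Independence Over a Noisy Channel With a Privacy Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit testing against independence over a discrete memoryless channel, with finite alphabets and a memoryless privacy mechanism whose leakage is measured by mutual information. Zhou and Cao showed that the optimal type-II exponent is the same for every permitted type-I error probability in $(0,1)$. We give a short proof of this strong converse. One elementary maximization supplies a reference distribution for the source and another for the channel. The resulting single-letter norm inequalities tensorize, and H\"older's inequality turns them into the converse. No truncated distribution, typical set or continuity estimate for entropy is needed. For $k$ source symbols, we obtain an explicit bound that exceeds the asymptotic privacy-utility tradeoff by $O(1/\sqrt{k})$, uniformly over mechanisms. We also recover the non-asymptotic bound of Zhou and Cao, for the mechanism in use and for those values of their parameter $\gamma$ to which their derivation applies. That bound is false if either qualification is dropped altogether.
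\end{abstract}

\begin{IEEEkeywords}
Strong converse, information leakage, noisy channel, non-asymptotic converse, hypercontractivity
\end{IEEEkeywords}

\section{Introduction}

A test between two memoryless sources can err in two ways. When the type-I error probability is held below a constant $\varepsilon\in(0,1)$, the best type-II error probability decays exponentially, at a rate that does not depend on $\varepsilon$ \cite{chernoff}. This independence of $\varepsilon$ is called a strong converse. It is harder to prove when part of the data must first be sent to the detector.

Ahlswede and Csisz\'ar \cite{ac} determined the exponent for testing against independence over a rate-limited noiseless link, and proved a strong converse with the blowing-up lemma. Sreekumar and G\"und\"uz \cite{sg} replaced the link by a noisy channel. They later proved the strong converse, written out for one channel use per source symbol \cite{sg2}, by combining blowing-up with the change of measure method of Tyagi and Watanabe \cite{tw}. Gilani \emph{et al.} \cite{gilani} added a privacy mechanism to the noiseless model.

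Zhou and Cao \cite{zc} treated the noisy channel and the privacy mechanism together, and avoided blowing-up. Their proof conditions the joint distribution on a high-probability event, which destroys independence and the Markov structure. It then single-letterizes a penalized functional, and removes the penalty with Pinsker's inequality and the continuity of entropy. Hamad, Wigger and Sarkiss \cite{hws} dispensed with the penalty for testing over noiseless links. They condition on typical sequences and show that the required Markov chains reappear in the limit. Also for a noiseless link, Liu, van Handel and Verd\'u \cite{lhv} obtained a square-root correction term from reverse hypercontractivity and Brascamp-Lieb type inequalities (see also \cite{lccv}).

Our contribution is a proof of the converse of \cite{zc} that conditions on no event, so that there is no lost structure to restore. As in \cite{zc}, alphabets are finite and the mechanism is memoryless. We bound a single moment of the likelihood ratio at the detector. By H\"older's inequality, this moment is at most $\Gamma_1^k\Gamma_2^n$, where $k$ is the source length, $n$ is the number of channel uses, and $\Gamma_1,\Gamma_2$ are single-letter constants. A second-order Taylor bound relates these constants to mutual information. The correction term is of order $k^{-1/2}$, whereas the bound of \cite{zc} gives at best $k^{-1/3}$.

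The tools are classical. Proving a strong converse through such a moment goes back to Arimoto \cite{arimoto} (see also \cite{pv}), and Oohama \cite{oohama} used exponential moments and H\"older's inequality for source coding with a helper. Our Lemma~\ref{lem:density} is a finite form of Maurey's change of density \cite{maurey}. For a channel, it is the familiar characterization of R\'enyi capacity as a radius \cite{csiszar}. Lemma~\ref{lem:tensor} is the tensorization argument of Bonami \cite{bonami} and Beckner \cite{beckner}, which Ahlswede and G\'acs \cite{ag} used to bound images of sets. The step that we have not found in earlier work is to apply the change of density to the source before tensorizing. It lets this argument reach every point of the tradeoff curve.

Section~\ref{sec:pf} describes the model. Section~\ref{sec:main} states the results and their exact relation to \cite[Theorem 2]{zc}. Section~\ref{sec:proof} proves the converse, and Section~\ref{sec:conc} concludes. The appendices prove three short lemmas and the comparison with \cite{zc}.

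\section{Problem Formulation}
\label{sec:pf}

\subsection*{Notation}
The alphabets $\cU,\cV,\cZ,\cX,\cY$ are finite and have at least two letters each. Logarithms are natural. The $k$-fold product of a distribution $\nu$ is $\nu^k$. For a function $\varphi\ge0$ and $r\ge1$, we write $\|\varphi\|_{r,\nu}:=(\sum_s\nu(s)\varphi(s)^r)^{1/r}$. The information density of a pair $(A,B)$ is the random variable
\[
\imath(A;B):=\log\frac{P_{AB}(A,B)}{P_A(A)P_B(B)},
\]
whose mean is $I(A;B)$. For $\varepsilon\in(0,1)$, we put $\ell:=\log\frac{1}{1-\varepsilon}$.

\subsection{Problem Setting}
The transmitter holds $U^k$ and the detector holds $V^k$. Their joint distribution is $P_{UV}^k$ under hypothesis $\mathrm{H}_1$ and $P_U^kP_V^k$ under hypothesis $\mathrm{H}_2$. A privacy mechanism $P_{Z|U}$ acts on each letter of $U^k$ and produces $Z^k$. A \emph{protocol} consists of a stochastic encoder $P_{X^n|Z^k}$ and an acceptance region $\cA\subseteq\cY^n\times\cV^k$. The codeword $X^n$ passes through the memoryless channel $P_{Y|X}$, and the detector declares $\mathrm{H}_1$ if $(Y^n,V^k)\in\cA$.

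Under $\mathrm{H}_1$, the triple $(Z^k,V^k,Y^n)$ has distribution $P_{ZV}^kP_{Y^n|Z^k}$. Let $P_{Y^nV^k}$ be the corresponding marginal. Under $\mathrm{H}_2$, the pair $(Y^n,V^k)$ has distribution $P_{Y^n}P_V^k$. The two error probabilities are therefore
\[
\beta_1:=1-P_{Y^nV^k}(\cA),\qquad \beta_2:=(P_{Y^n}P_V^k)(\cA).
\]

\subsection{Definition of the Privacy-Utility Tradeoff}
Fix a bandwidth ratio $\tau\ge0$ and $\varepsilon\in(0,1)$. For a given mechanism, let $E^*(k,\tau,\varepsilon|P_{Z|U})$ be the supremum of $-\frac1k\log\beta_2$ over protocols with $0\le n\le k\tau$ and $\beta_1\le\varepsilon$. For a leakage level $L\ge0$, let $\cM_L$ be the set of mechanisms with $I(U;Z)\le L$. The privacy-utility tradeoff is
\[
E^*(k,\tau,L,\varepsilon):=\sup_{P_{Z|U}\in\cM_L}E^*(k,\tau,\varepsilon|P_{Z|U}).
\]

\section{Main Results}
\label{sec:main}

\subsection{Achievability}
Let $C:=\max_{P_X}I(X;Y)$ be the channel capacity. Given a mechanism, call $W$ \emph{admissible} if $V-U-Z-W$ is a Markov chain and $W$ takes at most $|\cZ|+1$ values. Define
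\[
\theta(R):=\max_{W\text{ admissible}:\ I(Z;W)\le R}I(V;W),\qquad
F(\tau,L):=\max_{P_{Z|U}\in\cM_L}\theta(\tau C).
\]
In \cite{zc}, $F(\tau,L)$ is written $\max_{P_{Z|U}}f(\tau,L,P_{UV},P_{Z|U},P_{Y|X})$. The scheme of \cite{sg}, applied to the pair $(Z,V)$, gives the following known result \cite[Theorem 1]{zc}.

\begin{theorem}
\label{thm:ach}
For all $\tau,L\ge0$ and $\varepsilon\in(0,1)$, we have $\liminf_{k\to\infty}E^*(k,\tau,L,\varepsilon)\ge F(\tau,L)$.
\end{theorem}

The proof of the converse does not use Theorem~\ref{thm:ach}.

\subsection{Converse and Discussions}

\subsubsection{Preliminaries}
Given a mechanism and $\lambda\ge0$, let
\[
\psi_\lambda:=\max_{W\text{ admissible}}\{I(V;W)-\lambda I(Z;W)\}.
\]
Data processing shows that $\psi_\lambda=0$ for $\lambda\ge1$. We also use the constants
\begin{align*}
b_1&:=\log(|\cV|+1)+\lambda\log(|\cZ|+1),\qquad b_2:=\lambda\log(|\cY|+1),\\
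b_0&:=\log\big((|\cV|+1)(|\cZ|+1)(|\cY|+1)\big).
\end{align*}

\subsubsection{Main Result}
\begin{theorem}
\label{thm:main}
Let $k\ge1$, $\tau\ge0$ and $\varepsilon\in(0,1)$. For every mechanism $P_{Z|U}$, every $\lambda\in[0,1]$ and every $t\ge\max\{b_1,b_2\}$,
\begin{equation}
E^*(k,\tau,\varepsilon|P_{Z|U})\le\psi_\lambda+\lambda\tau C+\frac{2(b_1^2+\tau b_2^2)}{t}+\frac{(t+3)\ell}{k}.
\label{eq:main}
\end{equation}
Consequently, for every $L\ge0$,
\begin{equation}
E^*(k,\tau,L,\varepsilon)\le F(\tau,L)+b_0\sqrt{\frac{8(1+\tau)\ell}{k}}+\frac{(b_0+3)\ell}{k}.
\label{eq:sc}
\end{equation}
\end{theorem}

Theorems~\ref{thm:ach} and~\ref{thm:main} give $\lim_{k\to\infty}E^*(k,\tau,L,\varepsilon)=F(\tau,L)$ for every $\varepsilon\in(0,1)$. This is the strong converse of \cite[Theorem 2]{zc}. The correction in \eqref{eq:sc} involves the source, channel and mechanism only through alphabet sizes, so the mechanism may vary with $k$.

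The same theorem of \cite{zc} also contains a non-asymptotic bound. To state it, take $\lambda_1,\lambda_2\ge0$ and $\tau,\gamma>0$, and define
\begin{align*}
g_{\lambda_1,\lambda_2}&:=\psi_{\lambda_1}+\lambda_1\tau C+\lambda_2(L-I(U;Z)),\\
c&:=\log|\cV|+(\lambda_1+\lambda_2)\log|\cZ|+\lambda_1\tau\log|\cY|,\qquad \delta:=\sqrt{2c/\gamma},\\
\zeta&:=3\delta\Big(\log\frac{N|\cV|}{\delta}+\lambda_1\log\frac{N|\cZ|}{\delta}+\lambda_2\log\frac{|\cU||\cZ|}{\delta}\Big)
+3\lambda_1\sqrt{\tau}\,\delta\log\frac{\sqrt{\tau}\,|\cX||\cY|}{\delta}.
\end{align*}
Here $N$ is the size of an auxiliary alphabet, which is an unspecified constant in \cite{zc}. Any $N\ge1$ will do below.

\begin{corollary}
\label{cor:zc}
Let $k\ge1$, $\tau>0$, $\varepsilon\in(0,1)$ and $P_{Z|U}\in\cM_L$. For all $\lambda_1,\lambda_2\ge0$ and $\gamma\ge8c\max\{1,1/\tau\}$,
\begin{equation}
E^*(k,\tau,\varepsilon|P_{Z|U})\le g_{\lambda_1,\lambda_2}+\zeta+\frac{2\gamma\ell}{k}.
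\label{eq:zc}
\end{equation}
\end{corollary}

The proof is a comparison of constants, given in Appendix~D. The bound in \cite{zc} is the right side of \eqref{eq:zc} plus
\[
\frac{(6\lambda_1+3\lambda_2)\ell+(9\lambda_1+3\lambda_2+3\gamma)\log2}{k}
\]
and plus a Berry-Esseen term. The latter is $\lambda_2/\sqrt{k}$ times a standard deviation times an upper Gaussian quantile at a level below $1/4$, so it is non-negative whenever it is defined. Hence \eqref{eq:zc} implies that bound. Corollary~\ref{cor:zc} makes explicit two conditions that the statement in \cite{zc} omits but its proof uses.

\begin{enumerate}
\item \emph{The mechanism on the right is the one in use.} Bounding $E^*(k,\tau,L,\varepsilon)$ requires the supremum of the right side over $\cM_L$. An arbitrary mechanism cannot be inserted. With a constant mechanism, $\lambda_1=\lambda_2=0$ and $\gamma=\sqrt{k}$, the bound tends to zero, which contradicts Theorem~\ref{thm:ach} whenever $F(\tau,L)>0$.
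\item \emph{The parameter $\gamma$ cannot be arbitrarily small.} As $\gamma\downarrow0$, we have $\zeta\to-\infty$ while the other terms stay bounded, and the exponent is non-negative. Our condition on $\gamma$ says that $\delta\le1/2$ and $\delta/\sqrt{\tau}\le1/2$. This is the hypothesis of the entropy continuity lemma \cite[Lemma 2.7]{ck} from which $\zeta$ is derived in \cite{zc}.
\end{enumerate}

In this range, $\zeta$ is at least a constant times $\gamma^{-1/2}$. So for fixed $\varepsilon$, no choice of $\gamma$ makes the correction in \eqref{eq:zc} smaller than order $k^{-1/3}$, compared with $k^{-1/2}$ in \eqref{eq:sc}.

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

\subsection{Three Elementary Lemmas}
The proofs of these lemmas are in Appendices A--C. The first lemma finds one reference distribution for a whole family of functions.

\begin{lemma}
\label{lem:density}
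Let $r>1$. Let $\cF$ be a compact set of non-negative functions on a finite set $\cS$, such that at each point of $\cS$ some member of $\cF$ is positive. Then there are $a_1,\dots,a_{|\cS|+1}\in\cF$, a distribution $\mu$ on their indices, and a positive distribution $\nu$ on $\cS$, such that $m:=\sum_w\mu(w)a_w^r$ is positive and
\[
\|a/\nu\|_{r,\nu}\le\sum_{s\in\cS}m(s)^{1/r}\qquad\text{for all }a\in\cF.
\]
\end{lemma}

\begin{lemma}
\label{lem:tensor}
Let $1\le q\le p<\infty$, and let $T$ be a non-negative matrix that maps functions on $\cV$ to functions on $\cZ$. If $\|T\varphi\|_{p,\nu}\le\Gamma\|\varphi\|_{q,P_V}$ for all $\varphi\ge0$ on $\cV$, then $\|T^{\otimes k}\varphi\|_{p,\nu^k}\le\Gamma^k\|\varphi\|_{q,P_V^k}$ for all $\varphi\ge0$ on $\cV^k$.
\end{lemma}

\begin{lemma}
\label{lem:taylor}
Let $\xi=\sum_j\alpha_j\imath(A_j;B_j)$ be a finite sum with non-zero real coefficients, where $A_j$ takes at most $N_j$ values and $N_j\ge2$. Put $b:=\sum_j|\alpha_j|\log(N_j+1)$. Then for all $\sigma\ge b$,
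\[
\sigma\log\E[e^{\xi/\sigma}]\le\E[\xi]+2b^2/\sigma.
\]
\end{lemma}

\subsection{Reference Distributions for the Source and the Channel}
It suffices to prove \eqref{eq:main} for $\lambda\in(0,1]$. The case $\lambda=0$ follows by using $\max\{t,b_1,b_2\}$ in place of $t$ and letting $\lambda\downarrow0$, since $\psi_\lambda\le\psi_0$. Discard the letters of $\cZ$ and $\cV$ that have probability zero, and the letters of $\cY$ that no input can produce. The constants $b_1,b_2$ keep their original values. Set
\[
q:=t+2,\qquad p:=\frac{q}{\lambda},\qquad r:=\frac{q}{q-\lambda},
\]
so that $q\le p$ and $1/p+1/r=1$.

For the source, apply Lemma~\ref{lem:density} with exponent $p$ to the functions $z\mapsto\sum_vP_{ZV}(z,v)\varphi(v)$, where $\varphi\ge0$ and $\|\varphi\|_{q,P_V}=1$. We obtain $\nu$, $\mu$ and functions $\varphi_1,\dots,\varphi_{|\cZ|+1}$ of unit norm. Let $a_w(z):=\sum_vP_{ZV}(z,v)\varphi_w(v)$ and $m:=\sum_w\mu(w)a_w^p$, and define
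\[
(T\varphi)(z):=\frac{1}{\nu(z)}\sum_vP_{ZV}(z,v)\varphi(v).
\]
By homogeneity, for all $\varphi\ge0$,
\begin{equation}
\|T\varphi\|_{p,\nu}\le\Gamma_1\|\varphi\|_{q,P_V},\qquad\text{where }\Gamma_1:=\sum_zm(z)^{1/p}.
\label{eq:source}
\end{equation}

For the channel, apply Lemma~\ref{lem:density} with exponent $r$ to the functions $P_{Y|X}(\cdot|x)$, $x\in\cX$. We obtain distributions $\omega$ on $\cY$ and $P_X$ on $\cX$ such that, for all $x$,
\begin{equation}
\|P_{Y|X}(\cdot|x)/\omega\|_{r,\omega}\le\Gamma_2:=\sum_y\Big(\sum_{x'}P_X(x')P_{Y|X}(y|x')^r\Big)^{1/r}.
\label{eq:channel}
\end{equation}

\subsection{Multiletter Bound}
Fix a protocol with $n\le k\tau$ and $\beta_1\le\varepsilon$. Write $\E_1$ and $\E_2$ for expectations under the two hypotheses. The likelihood ratio at the detector is
\[
\Lambda(y^n,v^k):=\frac{P_{V^k|Y^n}(v^k|y^n)}{P_V^k(v^k)},
\]
where we set $\Lambda:=1$ if $P_{Y^n}(y^n)=0$.

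Each function $\varphi_{y^n}:=\Lambda(y^n,\cdot)^{1/q}$ satisfies $\|\varphi_{y^n}\|_{q,P_V^k}=1$. By \eqref{eq:source} and Lemma~\ref{lem:tensor},
\begin{equation}
\|T^{\otimes k}\varphi_{y^n}\|_{p,\nu^k}\le\Gamma_1^k\qquad\text{for every }y^n.
\label{eq:k}
\end{equation}
Each function $h_{z^k}:=P_{Y^n|Z^k}(\cdot|z^k)/\omega^n$ is a convex combination of products $\prod_{j=1}^nP_{Y|X}(y_j|x_j)/\omega(y_j)$. By \eqref{eq:channel} and the triangle inequality,
\begin{equation}
\|h_{z^k}\|_{r,\omega^n}\le\Gamma_2^n\qquad\text{for every }z^k.
\label{eq:n}
\end{equation}
H\"older's inequality under the product distribution $\nu^k\omega^n$, together with \eqref{eq:k} and \eqref{eq:n}, now gives
\begin{equation}
\E_1[\Lambda^{1/q}]=\sum_{z^k,y^n}\nu^k(z^k)\,\omega^n(y^n)\,(T^{\otimes k}\varphi_{y^n})(z^k)\,h_{z^k}(y^n)\le\Gamma_1^k\Gamma_2^n.
\label{eq:moment}
\end{equation}
On the other hand, H\"older's inequality under $\mathrm{H}_2$ gives
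\[
1-\varepsilon\le\E_2[1_{\cA}\Lambda]\le\beta_2^{1/(q+1)}\big(\E_2[\Lambda^{1+1/q}]\big)^{q/(q+1)}.
\]
Since $\E_2[\Lambda^{1+1/q}]=\E_1[\Lambda^{1/q}]$, it follows from \eqref{eq:moment} that
\begin{equation}
-\log\beta_2\le kq\log\Gamma_1+nq\log\Gamma_2+(q+1)\ell.
\label{eq:multi}
\end{equation}

\subsection{Evaluation of the Single-Letter Constants}
We start with $\Gamma_1$. Define an admissible $W$ by
\[
P_{W|Z}(w|z):=\mu(w)a_w(z)^p/m(z).
\]
Whenever this probability is positive, $m(z)^{1/p}=a_w(z)\big(\mu(w)/P_{W|Z}(w|z)\big)^{1/p}$. Average this identity over $w\sim P_{W|Z}(\cdot|z)$ and sum over $z$. With $\xi:=\imath(V;W)-\lambda\imath(Z;W)$, the result is
\[
\Gamma_1=\E\bigg[\varphi_W(V)\Big(\frac{\mu(W)}{P_{W|Z}(W|Z)}\Big)^{1/p}\bigg]
=\E\bigg[\Big(\varphi_W(V)^qe^{-\imath(V;W)}\Big)^{1/q}\Big(\frac{\mu(W)}{P_W(W)}\Big)^{1/p}e^{\xi/q}\bigg].
\]
Both quantities in parentheses in the last expression have mean at most one. The mean of the first is at most $\sum_{w,v}P_W(w)P_V(v)\varphi_w(v)^q=1$, and that of the second is at most $\sum_w\mu(w)=1$. Put $\sigma:=q-1-\lambda\ge t$, so that $1/q+1/p+\sigma/q=1$. H\"older's inequality and Lemma~\ref{lem:taylor} give
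\begin{equation}
q\log\Gamma_1\le\sigma\log\E[e^{\xi/\sigma}]\le\psi_\lambda+2b_1^2/t.
\label{eq:g1}
\end{equation}

For $\Gamma_2$, let $(X,Y)\sim P_XP_{Y|X}$ with $P_X$ as in \eqref{eq:channel}. By Bayes' rule and Jensen's inequality,
\[
\Gamma_2=\E\Big[\big(\E[e^{(r-1)\imath(Y;X)}\,|\,Y]\big)^{1/r}\Big]\le\big(\E[e^{(r-1)\imath(Y;X)}]\big)^{1/r}.
\]
Put $\sigma':=q-\lambda\ge t$, so that $r-1=\lambda/\sigma'$ and $q/r=\sigma'$. Lemma~\ref{lem:taylor} gives
\begin{equation}
q\log\Gamma_2\le\sigma'\log\E[e^{\lambda\imath(Y;X)/\sigma'}]\le\lambda C+2b_2^2/t.
\label{eq:g2}
\end{equation}
Substituting \eqref{eq:g1} and \eqref{eq:g2} into \eqref{eq:multi}, and using $n\le k\tau$ and $q+1=t+3$, proves \eqref{eq:main}.

\subsection{The Strong Converse}
Fix $P_{Z|U}\in\cM_L$ and let $R:=\tau C$. The function $\theta$ is non-decreasing, and $0\le\theta(R')\le R'$ by data processing. It is also concave. Indeed, time sharing between two auxiliary variables averages both $I(Z;W)$ and $I(V;W)$. The support lemma \cite[Appendix C]{ek} then reduces $W$ to $|\cZ|+1$ values while preserving $P_Z$ and these two quantities.

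Hence $\theta$ has a supporting line at $R$ with some slope $\lambda\in[0,1]$, where we take $\lambda=1$ if $R=0$. Every admissible $W$ satisfies
\[
I(V;W)\le\theta(I(Z;W))\le\theta(R)+\lambda(I(Z;W)-R),
\]
so $\psi_\lambda+\lambda\tau C\le\theta(\tau C)\le F(\tau,L)$. Since $b_1,b_2\le b_0$, we may use \eqref{eq:main} with this $\lambda$ and
\[
t=b_0+b_0\sqrt{2(1+\tau)k/\ell}.
\]
This bounds $E^*(k,\tau,\varepsilon|P_{Z|U})$ by the right side of \eqref{eq:sc}. Taking the supremum over $\cM_L$ completes the proof. \hfill$\square$

\section{Conclusion}
\label{sec:conc}
For finite alphabets and memoryless mechanisms, the strong converse for testing against independence over a noisy channel reduces to the moment bound \eqref{eq:moment}. The privacy constraint plays no part in that bound and only restricts which pairs $(Z,V)$ may occur. We have not tried to optimize the coefficient of $k^{-1/2}$ in \eqref{eq:sc}. It would be interesting to find its best value, and to see whether the same change of density simplifies converses for multi-hop testing \cite{hws}.

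\appendix

\subsection{Proof of Lemma \ref{lem:density}}
Let $m$ maximize $\sum_sm(s)^{1/r}$ over the convex hull of $\{a^r:a\in\cF\}$, which is compact. Call the maximum $\Gamma$. By Carath\'eodory's theorem, $m=\sum_w\mu(w)a_w^r$ with $|\cS|+1$ terms.

The function $m$ is positive. If $m(s)=0$, choose $a\in\cF$ with $a(s)>0$. Passing to $(1-\eta)m+\eta a^r$ gains order $\eta^{1/r}$ at $s$ and loses only $O(\eta)$ elsewhere, which contradicts maximality for small $\eta>0$.

For any $a\in\cF$, the derivative of the objective at $m$ in the direction $a^r-m$ is non-positive. This reads $\sum_sm(s)^{1/r-1}a(s)^r\le\Gamma$. With $\nu:=m^{1/r}/\Gamma$, we conclude that
\[
\|a/\nu\|_{r,\nu}^r=\Gamma^{r-1}\sum_sm(s)^{1/r-1}a(s)^r\le\Gamma^r.
\]

\subsection{Proof of Lemma \ref{lem:tensor}}
We use induction on $k$. Let $h(z^{k-1},v_k):=\big(T^{\otimes(k-1)}\varphi(\cdot,v_k)\big)(z^{k-1})$. Below, norms with exponent $q$ and a single letter are taken over $v_k$, and norms under $\nu^{k-1}$ are taken over $z^{k-1}$. We have
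\[
\|T^{\otimes k}\varphi\|_{p,\nu^k}
\le\Gamma\,\big\|\|h\|_{q,P_V}\big\|_{p,\nu^{k-1}}
\le\Gamma\,\big\|\|h\|_{p,\nu^{k-1}}\big\|_{q,P_V}
\le\Gamma^k\|\varphi\|_{q,P_V^k}.
\]
The first step is the assumption, applied in the last coordinate. The second is the triangle inequality for $h^q$ in the norm with exponent $p/q\ge1$. The third is the induction hypothesis.

\subsection{Proof of Lemma \ref{lem:taylor}}
Write $\imath_j:=\imath(A_j;B_j)$. We have $\E[e^{\imath_j}]\le\E[1/P_{A_j}(A_j)]\le N_j$ and $\E[e^{-\imath_j}]\le1$, so $\E[e^{|\imath_j|}]\le N_j+1$. As $\log(N_j+1)\ge1$, Jensen's inequality gives $\E[e^{|\imath_j|/\log(N_j+1)}]\le e$. The variable $|\xi|/b$ is at most a convex combination of the variables $|\imath_j|/\log(N_j+1)$, and therefore $\E[e^{|\xi|/b}]\le e$.

For $\sigma\ge b$, comparing power series term by term shows that
\[
e^{\xi/\sigma}\le1+\xi/\sigma+(b/\sigma)^2\big(e^{|\xi|/b}-1\big).
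\]
Take expectations, and use $\log(1+x)\le x$ and $e-1\le2$.

\subsection{Proof of Corollary \ref{cor:zc}}
Take $\lambda:=\min\{\lambda_1,1\}$. Then $\psi_\lambda=\psi_{\lambda_1}$, and $I(U;Z)\le L$ gives $\psi_\lambda+\lambda\tau C\le g_{\lambda_1,\lambda_2}$.

Since $\log(j+1)\le2\log j$ for $j\ge2$, we have $b_1\le2c$ and $\tau b_2\le2c$. Also $c\ge\log2$. The assumption on $\gamma$ thus yields $\gamma\ge\max\{b_1,b_2,3\}$. So \eqref{eq:main} applies with $t=\gamma$, and its last term is at most $2\gamma\ell/k$. Finally, $2/\gamma=\delta^2/c$ and $2\delta\le\min\{1,\sqrt{\tau}\}$, whence
\[
\frac{2(b_1^2+\tau b_2^2)}{\gamma}\le2\delta^2(b_1+b_2)\le\delta(b_1+\sqrt{\tau}\,b_2)\le\zeta.
\]
The last step holds because the logarithms in $\zeta$ are at least $\log(2|\cV|)$, $\log(2|\cZ|)$, $0$ and $\log(2|\cY|)$, respectively.

\end{document}
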